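\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tO}{\tilde O}
\newcommand{\bx}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
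\newcommand{\bdel}{\bm{\delta}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bR}{\bm{R}}

\begin{document}

\title{\bf A Balanced Partitioned Bootstrap for Panel Data Quantile Regression with Serial and Cross-Sectional Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inference for fixed effects quantile regression has to deal with serial dependence, dependence between units and an incidental parameter bias. We show that the partitioned wild bootstrap of Galvao, Lamarche and Parker (2025) can be inconsistent under the assumptions of their main theorem, and we propose a modification in which one random sign per cell decides which half of the cell is retained. The modified bootstrap is consistent for serial correlation of either sign and for cross-sectional dependence of unknown form, from independence to pervasive common shocks. The growth conditions are stated in terms of effective cross-sectional sizes, and the number of units $N$ is otherwise unrestricted. Under additional regularity the bootstrap also reproduces the bias of the estimator. For independent units and cells of length $l$, the requirement $N(\log T)^4/T\to0$ then becomes $N=o(Tl^2)$. This condition cannot be weakened, and it admits $N$ as large as $T^3$ up to a logarithmic factor.
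\end{abstract}

\section{Introduction}

Quantile regression \citep{KB78} describes how covariates move different parts of the distribution of an outcome. Its standard version for panels of $N$ units and $T$ periods is the fixed effects quantile regression (FE-QR) estimator of \citet{K04}, which fits one intercept per unit.

The large sample theory of this estimator has advanced quickly. For independent units with serially dependent observations, \citet{KGM12} obtained a centered normal limit, and \citet{GGV20} weakened their rate condition to $N(\log T)^4/T\to0$. For larger $N$ a bias of order $1/T$ matters. It was derived by \citet{GK16} for a smoothed estimator, and by \citet{AHW26} and \citet{CW26} for FE-QR itself. The last two papers allow $N=o(T^3)$ when observations are independent over time, and \citet{CW26} allow serial dependence when $N/T$ is bounded. All of this work assumes independent units. \citet{CGW26} study units that are independent given common shocks. They obtain a normal limit at rate $\sqrt T$ when the contribution of the shocks to the variance does not vanish, and their covariance estimator is also consistent when shocks are absent.

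Bootstrap theory has not kept pace. The method of \citet{GPX24} gives one weight to each unit and so relies on a large number of independent units. \citet{GLP25}, hereafter GLP, partition each time series into cells and multiply the absolute residuals in a cell by a common random weight. Their main theorem states that this partitioned wild bootstrap (PWB) is consistent if units are independent, serial dependence is positive in a suitable sense, and $N(\log T)^4/T\to0$.

This paper removes the first two restrictions and relaxes the third. The procedure has to be changed for this purpose: we exhibit a process that satisfies all the assumptions of GLP and for which no bounded cell length makes the PWB consistent. We keep the partition and the single weight per cell, but use the weight to retain one half of the cell, the same half for every unit. Theorem~\ref{thm:boot} shows that this balanced partitioned bootstrap is consistent in the following settings, which the researcher does not need to tell apart.
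\begin{enumerate}[(a)]
\item The units are arbitrarily dependent and $N$ is arbitrary. The long-run variance of the cross-sectional average score is of larger order than $(\log T)^4/\sqrt T$.
\item The units are independent given common shocks, which may be pervasive, weak or absent. That variance is at least of order $1/N$ and of larger order than $(\log T)^4/T$. Different slopes may converge at different rates.
\item The units are independent, or form unknown clusters of moderate size, and $N=o(Tl^2)$ for cells of length $l$. Here we add smoothness and aperiodicity conditions. The bootstrap then reproduces the bias, even when the bias dominates the standard error.
\end{enumerate}
The rate in (c) is sharp. It allows $N$ up to $T^3$ divided by a power of $\log T$, so under serial dependence we nearly reach the range known for serially independent data. To our knowledge, even the normal approximation is new in these ranges.

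Several ingredients are borrowed. Selecting one half of each stratum is the half-sample replication of \citet{M69}. The doubling of the bias on a half panel underlies the jackknife of \citet{DJ15}. \citet{G11} resamples whole cross-sections to allow dependent units in linear models, and \citet{HJ25} show that doing so reproduces the bias of the within estimator when $N/T$ is bounded. Like \citet{AHW26} and \citet{CW26}, we write the profiled score in terms of rank scores \citep{GJ92} and use convexity. Our main technical step is an expansion of the mean of that score, for dependent data, with an error of order $T^{-2}$ up to logarithms.

Section~\ref{sec:feqr} gives the assumptions and an expansion of the estimator. Section~\ref{sec:boot} defines the bootstrap and states the main theorem. Section~\ref{sec:ex} works through examples, and Section~\ref{sec:concl} closes the paper. All proofs are in the Appendix.

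\section{Fixed effects quantile regression with dependent data}\label{sec:feqr}

Fix $\tau\in(0,1)$ and consider the model
\[
y_{it}=\bx_{it}'\bbeta_0+\alpha_{i0}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
with $\bx_{it}\in\mathbb R^p$. Let $\psi_\tau(u)=\tau-I(u\le0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. For a set of dates $A\subseteq\{1,\dots,T\}$, let $\hb_A$ be the slope of any measurable minimizer over $\mathbb R^{p+N}$ of
\begin{equation}\label{eq:feqr}
\sum_{i=1}^N\sum_{t\in A}\rho_\tau(y_{it}-\bx_{it}'\bbeta-\alpha_i).
\end{equation}
The FE-QR estimator $\hb$ uses all dates. A \emph{run} of $A$ is a maximal set of consecutive dates in $A$. We write $W_{it}=(\bx_{it},u_{it})$, $\bz_{it}=(\bx_{it}',1)'$ and $L=\log T$.

Limits are taken as $T\to\infty$. The sequence $N=N_T\ge1$ is arbitrary, and the law of the data may change with $T$. Let $\chi_t$ be an auxiliary process of common shocks, and let $\calC$ be the $\sigma$-field generated by its whole path. This process is used only in the analysis and may be taken constant. The constants $M\ge1$ and $\varrho\in(0,1)$ below do not depend on $i$, $N$ or $T$, and all state spaces are standard Borel.

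\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The process $\{(\chi_t,W_{1t},\dots,W_{Nt})\}_{t\in\mathbb Z}$ is strictly stationary. For every nonempty set $J$ of units, the $\beta$-mixing coefficient of $\{(\chi_t,(W_{it})_{i\in J})\}_t$ at lag $k$ is at most $M|J|\varrho^k$. Conditionally on $\calC$, that of each $\{W_{it}\}_t$ is at most $M\varrho^k$ almost surely.

\item\label{A2} Almost surely, $\|\bx_{it}\|\le M$ and $\PP\{u_{it}\le0\mid\bx_{it}\}=\tau$.

\item\label{A3} Given $(\bx_{it},\calC)$, the error $u_{it}$ has a density $f_i(\cdot\mid\bx_{it},\chi_t)$. On $[-1/M,1/M]$ this density is bounded by $M$ and Lipschitz with constant $M$. With $f_{it}=f_i(0\mid\bx_{it},\chi_t)$, we have $\varphi_i:=\E f_{it}\ge1/M$.

\item\label{A4} Let $\tx_{it}=\bx_{it}-\varphi_i^{-1}\E[f_{it}\bx_{it}]$, $\bD_i=\E[f_{it}\tx_{it}\tx_{it}']$ and
\[
\bD=\frac1N\sum_{i=1}^N\bD_i,\qquad
\bzeta_t=\frac1N\sum_{i=1}^N\tx_{it}\psi_\tau(u_{it}),\qquad
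\bV=\Var\Big(\frac1{\sqrt T}\sum_{t=1}^T\bzeta_t\Big).
\]
Then $\lambda_{\min}(\bD)\ge1/M$, $\bV$ is nonsingular and $\E\|\bV^{-1/2}\bzeta_t\|^4\le M$.
\end{enumerate}

Assumption~\ref{A1} limits dependence over time only. For independent units and constant $\chi_t$ it follows from the mixing condition of GLP, because $\beta$-mixing coefficients are subadditive over independent processes. Conditioning on common shocks as in \ref{A3} follows \citet{CGW26}. Assumption~\ref{A4} does not fix the order of $\bV$, whose eigenvalues may vanish at different rates.

Two effective cross-sectional sizes take the place of $N$. The first is
\[
\nu=1/\lambda_{\min}(\bV).
\]
The second is any number $n\ge1$ such that
\begin{equation}\label{eq:n}
\E\Big[\exp\Big(\frac sN\sum_{i=1}^N\big(h_i-\E[h_i\mid\calC]\big)\Big)\Bigm|\calC\Big]\le\exp\Big(\frac{s^2}{2n}\Big)
\end{equation}
for all real $s$ and all measurable $h_i=h_i(W_{i1},\dots,W_{iT})\in[-1,1]$. By Hoeffding's lemma, $n=1$ is always admissible, and $n=N$ is admissible when the units are independent given $\calC$. If they form independent clusters of size at most $g$, one can take $n=N/g$. To see this, split the units into $g$ groups with independent members and apply H\"older's inequality, as in \citet{J04}.

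To describe the bias we use two further conditions.

\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} For every $i$ and any $k\le3$ distinct dates $t_1,\dots,t_k$, the function
\[
(\bgam_1,\dots,\bgam_k)\mapsto\E\Big[\bz_{it_1}\prod_{j=1}^kI(u_{it_j}\le\bz_{it_j}'\bgam_j)\Big]
\]
has continuous partial derivatives up to order four, bounded by $M$, on $\max_j\|\bgam_j\|\le1/M$.

\item\label{C2} For every $i$, $W_{it}$ is a function of a stationary Markov chain $\eta_{it}$ with $\beta$-mixing coefficients at most $M\varrho^k$. For a fixed integer $q\ge1$, all $\|\bgam\|\le1/M$ and all $|\omega|\le\pi$,
\[
\E\Big|\E\Big[\exp\Big(\ii\omega\sum_{s=1}^qI(u_{is}\le\bz_{is}'\bgam)\Big)\Bigm|\eta_{i0},\eta_{i,q+1}\Big]\Big|\le1-\omega^2/M .
\]
\end{enumerate}

Condition~\ref{C1} holds if the joint distribution function of the errors at those dates, given the regressors, has four bounded continuous derivatives. Condition~\ref{C2} is a lattice version of the conditional Cram\'er condition of \citet{GH83}. It prevents the number of negative errors from being, for instance, always even. The chain may be unobserved. Both conditions are verified for examples in Section~\ref{sec:ex}.

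Let $\bm G_i(v)=\E[\tx_{it}I(u_{it}\le v)]$ and $\bm G_{ik}(v)=\E[\tx_{it}I(u_{it}\le v)\psi_\tau(u_{i,t+k})]$. With dots denoting derivatives, define
\[
\bm d_i(k)=-\frac{\ddot{\bm G}_i(0)}{2\varphi_i^2}\,\E[\psi_\tau(u_{it})\psi_\tau(u_{i,t+k})]-\frac{\dot{\bm G}_{ik}(0)}{\varphi_i},\qquad k\in\mathbb Z,
\]
where the last term is omitted for $k=0$. Put $\bm d(k)=N^{-1}\sum_i\bm d_i(k)$ and
\[
\bar\bzeta_A=\frac1{|A|}\sum_{t\in A}\bzeta_t,\qquad
\bm\mu_A=\frac1{|A|^2}\sum_{s,t\in A}\bm d(s-t).
\]
We drop the subscript when $A$ contains all dates.

\begin{lemma}[Expansion]\label{lem:exp}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $A$ be nonrandom with $|A|\ge T/2$. Then
\begin{equation}\label{eq:exp1}
\hb_A-\bbeta_0=\bD^{-1}\bar\bzeta_A+O_p\big(L^2n^{-1/2}T^{-3/4}+L^2T^{-1}\big).
\end{equation}
Suppose also that $\chi_t$ is constant, \ref{C1}--\ref{C2} hold, and every run of $A$ has at least $q+2$ dates. Then, for a numerical constant $\kappa$,
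\begin{equation}\label{eq:exp2}
\hb_A-\bbeta_0=\bD^{-1}(\bar\bzeta_A+\bm\mu_A)+O_p\big(L^2n^{-1/2}T^{-3/4}+L^{\kappa-1}T^{-2}\big).
\end{equation}
The probability bounds implicit in the $O_p$ terms do not depend on $A$.
\end{lemma}

Taking $\chi_t$ constant in \eqref{eq:exp2} does not exclude dependent units. It only means that $n$ is computed without conditioning.

\section{Balanced partitioned bootstrap}\label{sec:boot}

\subsection{Definition}

As in GLP, suppose that $T=bl$, and partition the dates into $b$ consecutive cells of length $l$. We take $l$ even. Draw one sign $w_j$ for each cell. Set $\pi_t^*=1+w_j$ on the first half of cell $j$ and $\pi_t^*=1-w_j$ on its second half. The bootstrap estimator is
\begin{equation}\label{eq:boot}
(\bbeta^*,\bm\alpha^*)\in\argmin_{\bbeta,\bm\alpha}\sum_{i=1}^N\sum_{t=1}^T\pi_t^*\rho_\tau(y_{it}-\bx_{it}'\bbeta-\alpha_i).
\end{equation}
Thus $\bbeta^*=\hb_{A^*}$, where $A^*=\{t:\pi_t^*=2\}$ contains exactly $T/2$ dates. We assume the following.

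\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The signs $w_1,\dots,w_b$ are independent, uniform on $\{-1,1\}$ and independent of the data.
\item\label{B2} $l/L^2\to\infty$ and $b/L^2\to\infty$.
\end{enumerate}

The weights leave the signs of the errors intact, which preserves the serial dependence of the scores. They are common to all units, which preserves cross-sectional dependence. Halving the panel doubles both the variance and the leading bias, so that $\bbeta^*-\hb$ inherits one copy of each.

\subsection{Practical implementation}

\begin{enumerate}[label=Step \arabic*.,leftmargin=2cm]
\item Compute $\hb$ from the whole panel and choose the cell length $l$.
\item From each cell, retain one half at random for all units.
\item Run FE-QR on the retained dates to obtain $\bbeta^*$.
\item Repeat Steps 2 and 3, and use the draws of $\bbeta^*-\hb$ to estimate the law of $\hb-\bbeta_0$.
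\end{enumerate}

No density, bias or convergence rate is estimated. For one coordinate, let $q^*_\lambda$ be the $\lambda$-quantile of $\beta^*-\hat\beta$ given the data. The confidence interval with level $1-\lambda$ is
\begin{equation}\label{eq:ci}
[\hat\beta-q^*_{1-\lambda/2},\ \hat\beta-q^*_{\lambda/2}].
\end{equation}
The ordinary percentile interval should be avoided when $N/T$ is not small, since it doubles the bias.

\subsection{Partition length}

The PWB refits the model with errors $w_{ij}|\hat u_{it}|$, where $\hat u_{it}$ is an FE-QR residual and $w_{ij}$ is the weight of unit $i$ in the cell $j$ that contains $t$. All bootstrap errors in a cell then share one sign. GLP choose $l$ from a fixed finite set so that this artificial dependence matches the long-run variance. In general no such choice exists.

\begin{lemma}[Inconsistency of the PWB]\label{lem:counter}
There is a process with $p=2$ and $\tau=1/2$ that satisfies Assumptions (A1)--(A6) of GLP, and a sequence $N\to\infty$ with $N\le\log T$, with the following property. Let the PWB use weights uniform on $\{-1,1\}$, which satisfy their Assumptions (B1)--(B4), and any data-dependent length $\hat l=O_p(1)$. Then the Kolmogorov distance between its distribution and the law of $\hb-\bbeta_0$ exceeds $0.03$ with probability tending to one.
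\end{lemma}

Theorem 1 of GLP therefore does not hold as stated. For the bootstrap \eqref{eq:boot}, every length that satisfies \ref{B2} gives the right variance. The length matters for the bias, as the next result shows. Let
\[
\bB=\sum_{k\in\mathbb Z}\bm d(k),\qquad \bB_1=\sum_{k\in\mathbb Z}|k|\,\bm d(k).
\]

\begin{lemma}[Bias]\label{lem:bias}
Under \ref{A1}--\ref{A4}, \ref{B1}--\ref{B2} and \ref{C1}, we have $\|\bm d_i(k)\|\le C\varrho^{|k|/2}$ for a constant $C$, and
\[
\bm\mu=\frac{\bB}T+O(T^{-2}),\qquad
\bm\mu_{A^*}-\bm\mu=\frac{\bB}T-\frac{3\bB_1}{lT}+o_p\Big(\frac1{lT}\Big).
\]
\end{lemma}

The leading bias $\bD^{-1}\bB/T$ is known from \citet{GK16} and \citet{CW26}. The term in $\bB_1$ comes from the pairs of dates that are separated at the ends of the retained runs. It quantifies the observation of \citet{CW26} that interleaved half panels have the wrong bias.

\subsection{Bootstrap consistency}

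We call the bootstrap \emph{consistent} if
\begin{equation}\label{eq:cons}
\sup_{E}\big|\PP\{\bbeta^*-\hb\in E\mid\bm S\}-\PP\{\hb-\bbeta_0\in E\}\big|\overset{p}{\longrightarrow}0,
\end{equation}
where $\bm S$ is the sample and $E$ ranges over the convex Borel subsets of $\mathbb R^p$. The distance is unchanged by rescaling. Restricting $E$ to lower orthants gives the conclusion stated by GLP.

\begin{theorem}\label{thm:boot}
Let Assumptions \ref{A1}--\ref{A4} and \ref{B1}--\ref{B2} hold, and suppose that
\begin{equation}\label{eq:rate}
\frac{\nu(\log T)^4}{n\sqrt T}\to0 .
\end{equation}
\begin{enumerate}[(i)]
\item If $\nu(\log T)^4/T\to0$, the bootstrap is consistent.
\end{enumerate}
Suppose in addition that $\chi_t$ is constant, \ref{C1}--\ref{C2} hold and $b\ge(\log T)^\kappa$, with $\kappa$ as in Lemma~\ref{lem:exp}.
\begin{enumerate}[(i),start=2]
\item If $\nu/(Tl^2)\to0$, the bootstrap is consistent, and
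\[
\sqrt T\,\bV^{-1/2}\bD\big(\hb-\bbeta_0-\bD^{-1}\bB/T\big)\overset{d}{\longrightarrow}\calN(\bm0,\bm I_p).
\]
\item If $\nu\bV$ is bounded and $\liminf\|\bB_1\|>0$, then $\nu/(Tl^2)\to0$ is necessary for \eqref{eq:cons}, even when $E$ is restricted to lower orthants.
\end{enumerate}
In cases (i) and (ii), the coverage of the interval \eqref{eq:ci} tends to $1-\lambda$.
\end{theorem}

\begin{rem}
The assumptions of GLP imply \ref{A1}--\ref{A4} with constant $\chi_t$, $n=N$ and $\nu\asymp N$. Condition \eqref{eq:rate} is then automatic. Part (i) gives their conclusion at their rate for the modified bootstrap. It needs neither their positive dependence condition (A6) nor their joint density condition (A2), and it allows fixed $N$. Part (ii) allows $N=o(T^2)$ for $l\asymp\sqrt T$, and $N=o(T^3/b^2)$ in general, where $b$ need only grow like a power of $\log T$.
\end{rem}

\begin{rem}
Conditions \ref{C1}--\ref{C2} are not implied by those of \citet{CW26}, who allow dependence that decays polynomially. Part (iii) concerns the bootstrap \eqref{eq:boot} and is not a limit on all procedures. We do not claim that \eqref{eq:rate} or the logarithmic factors are sharp.
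\end{rem}

\section{Analytical illustrations}\label{sec:ex}

\subsection{Dependent units}

The three settings of the Introduction correspond to three choices of $n$.
\begin{enumerate}[(a)]
\item With no information on the dependence between units, take $n=1$. Part (i) applies for every $N$ if $\lambda_{\min}(\bV)\sqrt T/L^4\to\infty$.
\item If the units are independent given $\calC$ and $\nu=O(N)$, take $n=N$. Part (i) applies if $\lambda_{\min}(\bV)T/L^4\to\infty$.
\item If the units form independent clusters of size at most $g=o(\sqrt T/L^4)$ and $\nu=O(N)$, take $n=N/g$. The rate conditions of part (ii) hold if $N=o(Tl^2)$.
\end{enumerate}

For an instance of (b), let $\tau=1/2$, $\bx_{it}=(\chi_{1t},v_{it})'$ and $u_{it}=s\chi_{2t}+\varepsilon_{it}$. Here $\chi_{1t},v_{it}$ are symmetric signs, $\chi_{2t},\varepsilon_{it}$ are standard normal, all are independent, and $s=s_T\in[0,1]$ is arbitrary. Put $\bar\psi_t=N^{-1}\sum_i\psi_\tau(u_{it})$. Its conditional mean is $\Phi(s\chi_{2t})-1/2$, where $\Phi$ is the standard normal distribution function. Hence $\E\bar\psi_t^2\asymp s^2+N^{-1}$ and $\E\bar\psi_t^4=O(s^4+N^{-2})$. Assumptions \ref{A1}--\ref{A4} hold with
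\[
\bV=\diag\big(\E\bar\psi_t^2,\ 1/(4N)\big).
\]
If $NL^4/T\to0$, the bootstrap is consistent for every sequence $s_T$, although the first slope may converge at any rate between $\sqrt T$ and $\sqrt{NT}$. In the model with the first regressor alone, it suffices that $(s^2+N^{-1})T/L^4\to\infty$.

\subsection{Serial dependence and feedback}

Let the units be independent copies of one process. Suppose first that $u_{it}=s(\bx_{it})(\varepsilon_{it}-\Phi^{-1}(\tau))$, where $s(\cdot)$ lies between two positive constants. Let $\varepsilon_{it}$ be a stationary Gaussian AR(1) process with unit variance, independent of the bounded and geometrically $\beta$-mixing Markov chain $\bx_{it}$. The covariance matrix of $\varepsilon_{it}$ at three distinct dates is uniformly nonsingular, which gives \ref{C1}. The law of $\varepsilon_{i1}$ given $(\varepsilon_{i0},\varepsilon_{i2})$ is a nondegenerate normal. This gives \ref{C2} with $q=1$, because a Bernoulli variable with mean $r$ has
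\begin{equation}\label{eq:bern}
|1-r+re^{\ii\omega}|\le1-r(1-r)(1-\cos\omega).
\end{equation}

Next let $\tau=1/2$, let $u_{it}$ be i.i.d.\ uniform on $[-1,1]$, and let $x_{it}=u_{i,t-1}$. Integrating from the latest date backward shows that the functions in \ref{C1} belong, near the origin, to a finite set of polynomials. For \ref{C2}, take $\eta_{it}=(u_{i,t-1},u_{it})$ and $q=2$, so that only $u_{i1}$ remains random. If $|u_{i2}|>1/2$ and $\bgam$ is small, the second indicator is constant and the first has mean in $[1/4,3/4]$. Then \eqref{eq:bern} applies.

In this model $D=1/6$, $V=1/(12N)$, $d(-1)=-1/4$ and all other $d(k)$ vanish, so $B=B_1=-1/4$. For cells as in Theorem~\ref{thm:boot}, the bootstrap is consistent if and only if $N=o(Tl^2)$. In that range $\sqrt{NT}\,(\hat\beta-\beta_0+3/(2T))$ converges in law to $\calN(0,3)$.

\section{Conclusion}\label{sec:concl}

Retaining a random half of each cell gives a bootstrap for FE-QR that adapts to serial dependence, dependence between units and the incidental parameter bias. Our results are asymptotic, and we have not studied finite sample performance or a data-driven choice of $l$. We also leave open the case in which $\nu$ is at least of order $T$ and \eqref{eq:rate} holds only after conditioning on common shocks.

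\appendix

\section{Proofs of the main results}

All statements are for $T$ large enough. The constants $C,c>0$ may change between lines, and they do not depend on $i$, $N$, $T$ or $A$. We write $\tO(r)$ for a term bounded by $CL^kr$ with a numerical exponent $k$. Let $m=\lceil C_mL\rceil$. A term is \emph{negligible} if it is $O(T^{-K})$ for any prescribed $K$ once $C_m$ is large enough.

We use the following consequence of the definition of $\beta$-mixing, which we call \emph{decoupling}. The joint law of $k$ successive blocks of dates, separated by gaps of at least $m$, is within $(k-1)\beta(m)$ in total variation of the product of their laws. Applying this twice shows that one block is within $3\beta(m)$ of being independent of all dates more than $m$ periods away from it.

Fix $A$ with $|A|\ge T/2$ and put $\epsilon=LT^{-1/2}$. For $\bdel\in\mathbb R^p$, let $e_{it}=u_{it}-\tx_{it}'\bdel$, and let $\hat a_i$ be the $\lceil\tau|A|\rceil$-th smallest of $\{e_{it}:t\in A\}$. The rank score $r_{it}$ equals $\tau$ if $e_{it}>\hat a_i$ and $\tau-1$ if $e_{it}<\hat a_i$. At the remaining dates it takes the common value in $[\tau-1,\tau]$ for which $\sum_{t\in A}r_{it}=0$. Define
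\[
\bm\Psi(\bdel)=\frac1{N|A|}\sum_{i}\sum_{t\in A}\tx_{it}r_{it},\qquad
\bR_i(\bdel)=\frac1{|A|}\sum_{t\in A}\tx_{it}\{r_{it}-\psi_\tau(u_{it})\}+\bD_i\bdel .
\]
With $\bR=N^{-1}\sum_i\bR_i$, we have $\bm\Psi(\bdel)=\bar\bzeta_A-\bD\bdel+\bR(\bdel)$.

The vector $\hat\bdel=\hb_A-\bbeta_0$ minimizes $\mathbb M(\bdel)=(N|A|)^{-1}\sum_i\min_a\sum_{t\in A}\rho_\tau(e_{it}-a)$. We have $\rho_\tau(y)\ge r_{it}y$ for all $y$, with equality at $y=e_{it}-\hat a_i$. Hence $\mathbb M(\hat\bdel)\ge\mathbb M(\bdel)-\bm\Psi(\bdel)'(\hat\bdel-\bdel)$, and so
\begin{equation}\label{eq:mono}
\bm\Psi(\bdel)'(\hat\bdel-\bdel)\ge0\qquad\text{for all }\bdel .
\end{equation}
Finally, let $\Delta=\{\bdel\in T^{-3}\mathbb Z^p:\|\bdel\|\le\epsilon\}$. This grid has at most $T^{3p}$ points. The supporting Lemmas \ref{lem:bernstein}--\ref{lem:clt} are proved after the main results.

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
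Let $\bR_i^\flat=\bR_iI(\|\bR_i\|\le CL^{3/2}T^{-3/4})$, with $C$ from Lemma~\ref{lem:unit} for $K=3p+3$. Since $\bR_i$ is bounded on $\Delta$, we have $\E\sum_{\bdel\in\Delta}\|\bR_i-\bR_i^\flat\|\le CT^{-3}$. By \eqref{eq:n}, a centered average of unit-level variables bounded by one exceeds $s$ in absolute value with probability at most $2e^{-ns^2/2}$. Apply this to the rescaled coordinates of $\bR_i^\flat$ with $s=C\sqrt{L/n}$, and take a union bound over $\Delta$. This gives
\begin{equation}\label{eq:conc}
\max_{\bdel\in\Delta}\big\|\bR(\bdel)-\E[\bR(\bdel)\mid\calC]\big\|=O_p(L^2n^{-1/2}T^{-3/4}+T^{-3}).
\end{equation}

We next pass from the grid to $\hat\bdel$. For a vector $\bdel_0$ and a radius $\epsilon'\le\epsilon$, let
\[
r=\sqrt p\,T^{-3}+\max_{\bdel\in\Delta,\ \|\bdel\|\le\epsilon'}\|\bm\Psi(\bdel)+\bD(\bdel-\bdel_0)\|,
\]
and put $s=C'r$ for a large constant $C'$. We claim that
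\begin{equation}\label{eq:claim}
\|\bdel_0\|+2s\le\epsilon'\quad\Longrightarrow\quad\|\hat\bdel-\bdel_0\|<2s .
\end{equation}
Otherwise, let $\bm v$ be the unit vector in the direction of $\hat\bdel-\bdel_0$, and take a grid point $\bdel$ within $r$ of $\bdel_0+s\bm v$. Then $\|\bdel\|\le\epsilon'$ and $\bm\Psi(\bdel)=-s\bD\bm v+O(r)$, while $\hat\bdel-\bdel$ is a positive multiple of $\bm v+O(r/s)$. The inner product of these two expressions is at most $-s/M+Cr<0$. This contradicts \eqref{eq:mono}.

For \eqref{eq:exp1}, take $\bdel_0=\bD^{-1}\bar\bzeta_A$ and $\epsilon'=\epsilon$. Mixing within each unit and Minkowski's inequality give $\bar\bzeta_A=O_p(T^{-1/2})=o_p(\epsilon)$. By \eqref{eq:conc} and \eqref{eq:condmean}, $r=O_p(L^2n^{-1/2}T^{-3/4}+L^2/T)=o_p(\epsilon)$. Now apply \eqref{eq:claim}.

For \eqref{eq:exp2}, take $\bdel_0=\bD^{-1}(\bar\bzeta_A+\bm\mu_A)$ and $\epsilon'=\min\{\epsilon,\ L^2(nT)^{-1/2}+L/T\}$. By Lemma~\ref{lem:bernstein}, each unit's average score is bounded by $C\epsilon$ outside an event of probability $T^{-3}$. Truncation and \eqref{eq:n} then give $\bar\bzeta_A=O_p(L(nT)^{-1/2}+T^{-3})$. Also $\bm\mu_A=O(1/T)$ by \eqref{eq:decay} below, so $\bdel_0=o_p(\epsilon')$. For $\|\bdel\|\le\epsilon'$, Lemma~\ref{lem:mean} gives
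\[
\E\bR(\bdel)-\bm\mu_A=\tO\big((nT)^{-1}+T^{-2}\big).
\]
Together with \eqref{eq:conc}, this yields $r=O_p(L^2n^{-1/2}T^{-3/4}+L^{\kappa-1}T^{-2})=o_p(\epsilon')$ for a numerical $\kappa$. Apply \eqref{eq:claim} again. None of the bounds depends on $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Let $\varepsilon_{it}$ be standard normal and let $v_{it},\tilde v_{it}$ be symmetric signs, all independent. Set all parameters to zero and
\[
u_{it}=\frac{\varepsilon_{it}+\varepsilon_{i,t-2}}{\sqrt2},\qquad
\bx_{it}=\Big(\frac{v_{it}+v_{i,t-1}+v_{i,t-2}}{\sqrt3},\ \frac{\tilde v_{it}+\tilde v_{i,t-2}}{\sqrt2}\Big)'.
\]
Then $\tx_{it}=\bx_{it}$ and $\bD=f\bm I_2$ with $f=(2\pi)^{-1/2}$. The regressors have autocovariances $\bm I_2$, $\diag(2/3,0)$ and $\diag(1/3,1/2)$ at lags $0,1,2$, and none beyond. The autocovariances of $\psi_\tau(u_{it})$ at these lags are $1/4$, $0$ and $\arcsin(1/2)/(2\pi)=1/12$.

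Assumptions (A1)--(A5) of GLP are immediate. The long-run variance of a unit's score is $\frac14\diag(11/9,4/3)$, which exceeds its variance $\frac14\bm I_2$. This is the first part of their (A6). The second part requires $\E[I(u_{it}<0,u_{i,t+k}<0)\bx_{it}\bx_{i,t+k}']\le\frac12\E[\bx_{it}\bx_{i,t+k}']$. It holds because the regressors are independent of the errors and their autocovariances are positive semidefinite.

First fix $N$ and $l$. Let $\bm q_{it}$ stack $\bx_{it}$ and the $N$ unit dummies, and let $\bm J=\sum_i\E[\bm q_{it}\bm q_{it}']=\diag(N\bm I_2,\bm I_N)$. We use the convexity lemma of \citet{HP93}: if a random convex function equals $f\bm h'\bm J\bm h-\bm U_T'\bm h+o_p(1)$ at each $\bm h$, with $\bm U_T=O_p(1)$, then its minimizers equal $(2f\bm J)^{-1}\bm U_T+o_p(1)$. For $w=\pm1$,
\begin{equation}\label{eq:abs}
\big|w|u|-v\big|-|u|=-wv+2(wv-|u|)_+ .
\end{equation}
With $w=\operatorname{sgn}u$, this gives the usual result for median regression. The rescaled estimation error $\hat{\bm h}=\sqrt T(\hb',\hat{\bm\alpha}')'$ is $O_p(1)$, and $\sqrt{NT}\,\hb$ is asymptotically centered normal with covariance $\frac\pi2\diag(11/9,4/3)$.

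By \eqref{eq:abs}, twice the centered PWB criterion at displacement $\bm h/\sqrt T$ is
\[
-T^{-1/2}\sum_{i,t}w_{ij}\bm q_{it}'\bm h+\Gamma(\bm h,\hat{\bm h}),\qquad
\Gamma(\bm h,\bm g)=2\sum_{i,t}\Big(\frac{w_{ij}\bm q_{it}'\bm h}{\sqrt T}-\Big|u_{it}-\frac{\bm q_{it}'\bm g}{\sqrt T}\Big|\Big)_+ .
\]
For fixed $\bm h$ and $\bm g$, the mean of $\Gamma$ tends to $f\bm h'\bm J\bm h$. Its variance is $O(T^{-1/2})$, since the summands are finitely dependent with second moments $O(T^{-3/2})$. On bounded sets, $\Gamma$ is Lipschitz in $\bm g$ with constant $CT^{-1/2}\#\{(i,t):|u_{it}|\le CT^{-1/2}\}=O_p(1)$. Hence $\Gamma(\bm h,\hat{\bm h})=f\bm h'\bm J\bm h+o_p(1)$.

The centered PWB slope, multiplied by $\sqrt{NT}$, therefore equals $(2f)^{-1}(NT)^{-1/2}\sum_{i,t}w_{ij}\bx_{it}+o_p(1)$. By the ergodic theorem and Lindeberg's theorem, its conditional law converges in probability to a centered normal law with covariance
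\[
\frac\pi2\diag\Big(1+\frac43\Big(1-\frac1l\Big)+\frac23\Big(1-\frac2l\Big)_+,\ 1+\Big(1-\frac2l\Big)_+\Big).
\]
For $l=1$, the second variance is too small by the factor $4/3$. For $l\ge2$, the first is too large by a factor of at least $15/11>4/3$. In both cases the limiting Kolmogorov distance is at least $\Phi(1)-\Phi(\sqrt3/2)>0.034$.

Choose increasing integers $T_k\ge e^k$ such that, for $N=k$ and $T\ge T_k$, the distance exceeds $0.03$ for all $l\le k$ simultaneously with probability at least $1-1/k$. The sequence $N_T=\max\{k:T_k\le T\}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Mixing bounds $\|\bm G_{ik}(v)\|$ and $|\E[\psi_\tau(u_{it})\psi_\tau(u_{i,t+k})]|$ by $C\varrho^{|k|}$. For $k\ne0$, \ref{C1} bounds $\ddot{\bm G}_{ik}$ near zero. Taylor's formula then gives $\|\dot{\bm G}_{ik}(0)\|\le C(\varrho^{|k|}/v+v)$ for $0<v\le1/M$. Taking $v=\varrho^{|k|/2}/M$ yields
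\begin{equation}\label{eq:decay}
\|\bm d_i(k)\|\le C\varrho^{|k|/2}.
\end{equation}

Suppose that $A$ has $r(A)$ runs, and that all runs and all gaps between them have length at least $l/2$. For $|k|\le l/2$, there are $|A|-|k|r(A)$ dates $t\in A$ with $t+k\in A$. By \eqref{eq:decay} and \ref{B2},
\[
\bm\mu_A=\frac{\bB}{|A|}-\frac{r(A)\bB_1}{|A|^2}+o(T^{-2}).
\]
The full panel has one run. For $A^*$ we have $|A^*|=T/2$ and
\[
r(A^*)=b-\#\{j<b:w_j=-1,\ w_{j+1}=1\}=3b/4+O_p(\sqrt b).
\]
Both expansions follow because $b/T=1/l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
The set $A^*$ is independent of the data, and the bounds in Lemma~\ref{lem:exp} do not depend on $A$. The lemma therefore applies to $\bbeta^*=\hb_{A^*}$ under the joint law of the data and the signs. By Markov's inequality, a term that is $o_p(1)$ under this law is also small in conditional probability given $\bm S$, with probability tending to one.

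Let $\bm H=\sqrt T\,\bV^{-1/2}\bD$, so that $\|\bm H\|\le C\sqrt{\nu T}$. Let $\bm c=\bm0$ in case (i) and $\bm c=\bD^{-1}\bB/T$ in case (ii). Condition \eqref{eq:rate} says that $\sqrt{\nu T}\,L^2n^{-1/2}T^{-3/4}\to0$. In case (i), $\sqrt{\nu T}\,L^2/T\to0$. In case (ii), $\sqrt{\nu T}/(lT)\to0$, and $L^{\kappa-1}T^{-2}=o(1/(lT))$ because $b\ge L^\kappa$. Lemmas \ref{lem:exp} and \ref{lem:bias} thus give, in both cases,
\begin{align*}
\bm H(\hb-\bbeta_0-\bm c)&=\sqrt T\,\bV^{-1/2}\bar\bzeta+o_p(1),\\
\bm H(\bbeta^*-\hb-\bm c)&=\sqrt T\,\bV^{-1/2}(\bar\bzeta_{A^*}-\bar\bzeta)+o_p(1).
\end{align*}
In both cases $\nu\le T^3$. By Lemma~\ref{lem:clt}, the first vector converges in law to $\calN(\bm0,\bm I_p)$, and so does the second given $\bm S$, in probability. Weak convergence to a law with a density is uniform over convex Borel sets \citep{RR62}, and this class is invariant under nonsingular affine maps. This proves \eqref{eq:cons}.

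Any coordinate of $\hb-\bbeta_0-\bm c$ and its bootstrap counterpart are asymptotically standard normal after division by the same nonrandom number. The standardized bootstrap quantiles therefore converge in probability to normal quantiles, which gives the coverage of \eqref{eq:ci}.

For (iii), suppose that $\nu/(Tl^2)\not\to0$. Pass to a subsequence along which $Tl^2/\nu\to s\in[0,\infty)$, $\nu\bD^{-1}\bV\bD^{-1}\to\bm\Sigma$ and $\bD^{-1}\bB_1\to\bm g\ne\bm0$. Since $lT\le C\sqrt{\nu T}$, the remainder in \eqref{eq:exp2} is $o_p(1/(lT))$. With $\bm c=\bD^{-1}\bB/T$, we obtain under the joint law
\[
lT(\hb-\bbeta_0-\bm c)\overset{d}{\longrightarrow}\calN(\bm0,s\bm\Sigma),\qquad
lT(\bbeta^*-\hb-\bm c)\overset{d}{\longrightarrow}\calN(-3\bm g,s\bm\Sigma).
\]
Here we use Lemma~\ref{lem:clt} for those $T$ with $\nu\le T^5$. If $\nu>T^5$ infinitely often, then $s=0$, and for such $T$ the linear terms vanish because $lT\,\E\|\bzeta_t\|\le CT^2\nu^{-1/2}\to0$. The two limits differ, so the Kolmogorov distance between the unconditional laws does not tend to zero. That distance is at most the expectation of the conditional one, so \eqref{eq:cons} fails on orthants.
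\end{proof}

\begin{lem}\label{lem:bernstein}
Let $Y_1,\dots,Y_T$ have $\beta$-mixing coefficients at most $C\varrho^k$, with $|Y_t|\le C$ and $\E Y_t^2\le v$. For every $K$ there is a constant $C_K$ such that, for each set $A$ of dates,
\[
\PP\Big\{\Big|\sum_{t\in A}(Y_t-\E Y_t)\Big|>C_K\big(L\sqrt{Tv}+L^2\big)\Big\}\le T^{-K}.
\]
\end{lem}

\begin{proof}
Split $A$ into its $m$ residue classes modulo $m$. Decoupling makes the terms of each class independent at negligible cost. By Bernstein's inequality, the sum over one class is at most $C(\sqrt{TvL/m}+L)$ in absolute value, outside an event of probability $T^{-K-1}$. Add the $m$ bounds.
\end{proof}

\begin{lem}[One unit]\label{lem:unit}
Assume \ref{A1}--\ref{A3}. For every $K$ there is a constant $C$ such that, for all $i$ and $\|\bdel\|\le\epsilon$, with probability at least $1-T^{-K}$,
\[
|\hat a_i|\le C\epsilon\qquad\text{and}\qquad\|\bR_i(\bdel)\|\le CL^{3/2}T^{-3/4}.
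\]
Moreover,
\begin{equation}\label{eq:condmean}
\E\max_{\bdel\in\Delta}\big\|\E[\bR_i(\bdel)\mid\calC]\big\|\le CL^2/T .
\end{equation}
\end{lem}

\begin{proof}
We drop the index $i$ where possible. By \ref{A2}, \ref{A3} and $\E[f_t\tx_t]=\bm0$, for small $a$ and $\bdel$,
\begin{equation}\label{eq:pop}
\begin{aligned}
\PP\{e_t\le a\}&=\tau+\varphi a+O(a^2+\|\bdel\|^2),\\
\E[\tx_t\psi_\tau(e_t-a)]&=-\bD_i\bdel+O(a^2+\|\bdel\|^2),
\end{aligned}
\end{equation}
and the density of $e_t$ at $a$ lies in $[1/(2M),M]$.

Cover $[-2C_1\epsilon,2C_1\epsilon]$ by adjacent half-open intervals of length $C_2L^2/T$. For large $C_1$ and $C_2$, Lemma~\ref{lem:bernstein} and a union bound give an event $\calE=\calE_{\bdel}$ of probability at least $1-T^{-K}$ on which three statements hold.
\begin{enumerate}[(1)]
\item $|\hat a|\le C_1\epsilon$. Indeed, the means of the counts $\#\{t\in A:e_t\le\pm C_1\epsilon\}$ differ from $\tau|A|$ by at least $cC_1L\sqrt T$, and the counts fluctuate by $O(L\sqrt T)$.
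\item Each interval contains between $L^2$ and $CL^2$ of the $e_t$, $t\in A$. Here the mean count is of order $C_2L^2$ and the fluctuation is $O(\sqrt{C_2}L^2)$.
\item At every endpoint $a$,
\[
\Big\|\frac1{|A|}\sum_{t\in A}\tx_t\{\psi_\tau(e_t-a)-\psi_\tau(u_t)\}+\bD_i\bdel\Big\|\le CL\sqrt{\epsilon/T}=CL^{3/2}T^{-3/4},
\]
by \eqref{eq:pop} and because the summands have second moments $O(\epsilon)$.
\end{enumerate}
Let $a$ be the endpoint nearest to $\hat a$. By (2), $r_t\ne\psi_\tau(e_t-a)$ for at most $CL^2$ dates. Then (3) gives the bound on $\bR_i$.

For \eqref{eq:condmean} we leave out nearby dates, as in \citet{GGV20}. Let $\hat a_{(t)}$ be the $\lceil\tau|A|\rceil$-th smallest of $\{e_s:s\in A,\ |s-t|>m\}$, truncated to $[-2C_1\epsilon,2C_1\epsilon]$. Let $\bar a$ be $\hat a$ truncated in the same way. At most $2m+1\le L^2$ dates are removed. On $\calE$, therefore, $\hat a_{(t)}$ lies in the interval that contains $\hat a$ or in the next one. It follows that $|\hat a_{(t)}-\bar a|\le CL^2/T$ on $\calE$, and that $r_t\ne\psi_\tau(e_t-\hat a_{(t)})$ for at most $CL^2$ dates. Hence
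\[
\bR_i(\bdel)=\frac1{|A|}\sum_{t\in A}\tx_t\{\psi_\tau(e_t-\hat a_{(t)})-\psi_\tau(u_t)\}+\bD_i\bdel+O\big(L^2/T+I(\calE^c)\big).
\]
Decouple $W_t$ from $\hat a_{(t)}$ under the conditional law given $\calC$, and use \ref{A3}. The conditional mean of the $t$-th summand is then
\[
-\E[f_t\tx_t\tx_t'\mid\calC]\,\bdel-\E[f_t\tx_t\mid\calC]\,\E[\hat a_{(t)}\mid\calC]+O(\epsilon^2).
\]
Replacing $\hat a_{(t)}$ by $\bar a$, which does not depend on $t$, we find
\[
\|\E[\bR_i(\bdel)\mid\calC]\|\le C\big(\epsilon\,\E[\Omega\mid\calC]+L^2/T+\PP\{\calE_{\bdel}^c\mid\calC\}\big),
\]
where
\[
\Omega=\Big\|\frac1{|A|}\sum_{t\in A}f_t\tx_t\tx_t'-\bD_i\Big\|+\Big\|\frac1{|A|}\sum_{t\in A}f_t\tx_t\Big\| .
\]
The variable $\Omega$ does not depend on $\bdel$, and $\E\Omega\le CT^{-1/2}$ by \ref{A1}. Take $K=3p+1$ and sum the last probability over $\Delta$.
\end{proof}

\begin{lem}[Aperiodicity]\label{lem:aper}
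Assume \ref{C2}, and let every run of $A$ have at least $q+2$ dates. Let $t\in A$ and let $\xi$ be a bounded function of $W_{it}$. For every $K$, $\|\bgam\|\le1/M$ and $|\omega|\le\pi$,
\[
\Big|\E\Big[\xi\exp\Big(\ii\omega\sum_{s\in A\setminus\{t\}}I(u_{is}\le\bz_{is}'\bgam)\Big)\Big]\Big|\le\|\xi\|_\infty\big(e^{-cT\omega^2}+T^{-K}\big).
\]
\end{lem}

\begin{proof}
We may assume $\omega\ne0$. The set $A\setminus\{t\}$ contains $k\ge cT$ disjoint windows of $q+2$ consecutive dates. Condition on the chain at all dates other than the $q$ interior dates of each window. By the Markov property the interiors are then independent, and the law of each depends only on its two endpoints. The left side is therefore at most $\|\xi\|_\infty\E\prod_{j\le k}g_j$, where $g_j$ is the modulus in \ref{C2} for window $j$.

Put $Y_j=(1-g_j)/\omega^2$. Then $\E Y_j\ge1/M$, and $0\le Y_j\le q^2/2$ because $\cos x\ge1-x^2/2$. By Lemma~\ref{lem:bernstein}, $\sum_jY_j\ge k/(2M)$ outside an event of probability $T^{-K}$. Finally, $\prod_jg_j\le\exp(-\omega^2\sum_jY_j)$.
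\end{proof}

\begin{lem}[Mean of the rank score]\label{lem:mean}
Assume \ref{A1}--\ref{A3} and \ref{C1}--\ref{C2}, and let every run of $A$ have at least $q+2$ dates. Uniformly in $i$ and $\|\bdel\|\le\epsilon$,
\[
\E\bR_i(\bdel)=\frac1{|A|^2}\sum_{s,t\in A}\bm d_i(s-t)+\tO\big(\|\bdel\|^2+T^{-2}\big).
\]
\end{lem}

\begin{proof}
We drop the index $i$ and put $h=|A|^{-1/2}$.

\emph{Step 1: reduction to a count.} By \eqref{eq:pop}, the $\tau$-quantile of $e_t$ is $O(\|\bdel\|^2)$. Subtract it from $e_t$ and keep the same symbol. This does not change the rank scores. The distribution function $F$ of $e_t$ now has $F(0)=\tau$ and $f_0:=\dot F(0)\ge c$.

Fix a coordinate of $\tx_t$. Subtract from it a constant, of order $\|\bdel\|$, so that the result $X_t$ satisfies $\dot G(0)=0$, where $G(v)=\E[X_tI(e_t\le v)]$. The constant has no effect because $\sum_{t\in A}r_t=0$ and $\E\psi_\tau(e_t)=0$. By \eqref{eq:pop}, the chosen coordinate of $\E\bR_i(\bdel)$ is
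\begin{equation}\label{eq:Jt}
\frac1{|A|}\sum_{t\in A}J_t+O(\|\bdel\|^2),\qquad J_t=\E[X_t\{r_t-\psi_\tau(e_t)\}].
\end{equation}

Fix $t\in A$. Let $Q(v)=\#\{s\in A\setminus\{t\}:e_s\le v\}$, $H(y)=\min\{1,y_+\}$ and
\[
g(v)=I(v\le0)-H\big(\tau|A|-Q(v)\big).
\]
By \ref{C1}, each pair $(e_s,e_t)$ has a bounded density near the origin, so almost surely there are no ties there. On the event of Lemma~\ref{lem:unit}, $r_t-\psi_\tau(e_t)$ thus equals $g(e_t)$, and it vanishes if $|e_t|>L^2h$.

Define $\xi_v=T^3X_tI(v<e_t\le v+T^{-3})$. For $|v|\le L^2h$ we have $\E|\xi_v|\le C$. Consider the identity
\[
\int_{-L^2h}^{L^2h}\xi_vg(v)\ud v=X_tg(e_t)I(|e_t|\le L^2h).
\]
It can fail only if $|e_t|\le2L^2h$ and $[e_t-T^{-3},e_t]$ contains $0$, $\pm L^2h$ or another $e_s$. That event has probability $O(T^{-2})$, and both sides are bounded. Therefore
\begin{equation}\label{eq:Jint}
J_t=\int_{-L^2h}^{L^2h}\E[\xi_vg(v)]\ud v+O(T^{-2}).
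\end{equation}
From now on $v=hx$ with $|x|\le L^2$.

\emph{Step 2: a local identity.} We use a recursion in the manner of \citet{T80}, and omit negligible terms in this step. Let $Y_s=I(e_s\le v)-F(v)$, $Y=\sum_{s\in A\setminus\{t\}}Y_s$ and $\Xi(\omega)=\E e^{\ii\omega Y}$. For a date $r$, let $S_k$ be the part of $Y$ with $|s-r|\le km$. Then $|S_k|\le CL$ for $k\le3$.

Write $\xi^\circ=\xi-\E\xi$. Suppose that $\xi$ is bounded by a power of $T$ and depends only on dates within $(k-1)m$ of $r$. Decoupling shows that $\E[\xi^\circ e^{\ii\omega(Y-S_k)}]$ is negligible, so
\begin{equation}\label{eq:rec}
\E[\xi e^{\ii\omega Y}]=\Xi(\omega)\E\xi+\E[\xi^\circ(1-e^{-\ii\omega S_k})e^{\ii\omega Y}].
\end{equation}
Now let $\xi$ be such a function of $W_r$ alone, with $\E|\xi|\le C$. Apply \eqref{eq:rec} to $\xi$ with $k=1$, to $\xi^\circ S_1$ and $\xi^\circ S_1^2$ with $k=2$, and to $(\xi^\circ S_1)^\circ S_2$ with $k=3$. Expanding the exponentials and using $\E S_2=0$ gives
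\begin{align*}
\E[\xi e^{\ii\omega Y}]&=\Xi\,\E\xi+\ii\omega\E[\xi^\circ S_1e^{\ii\omega Y}]+\tfrac12\omega^2\E[\xi^\circ S_1^2e^{\ii\omega Y}]+\tO(|\omega|^3),\\
\E[\xi^\circ S_1e^{\ii\omega Y}]&=\Xi\,\{\E[\xi^\circ S_1]+\ii\omega\E[\xi^\circ S_1S_2]\}+\tO(\omega^2),\\
\E[\xi^\circ S_1^2e^{\ii\omega Y}]&=\Xi\,\E[\xi^\circ S_1^2]+\tO(|\omega|).
\end{align*}
We have $2S_1S_2-S_1^2=S_2^2-(S_2-S_1)^2$, and $S_2-S_1$ decouples from $\xi$. Hence
\begin{equation}\label{eq:local}
\E[\xi e^{\ii\omega Y}]=\Xi(\omega)\big\{\E\xi+\ii\omega\Cov(\xi,S_2)-\tfrac12\omega^2\Cov(\xi,S_2^2)\big\}+\tO(|\omega|^3).
\end{equation}

\emph{Step 3: the characteristic function.} Apply \eqref{eq:local} to $\xi=Y_r$ and sum over $r\in A\setminus\{t\}$. For $|\omega|\le Lh$,
\[
\dot\Xi(\omega)=-\Xi(\omega)\big\{\omega\Lambda_2(v)+\tfrac12\ii\omega^2\Lambda_3(v)\big\}+\tO(h),
\]
where $\Lambda_2=\sum_r\Cov(Y_r,S_2)$ and $\Lambda_3=\sum_r\Cov(Y_r,S_2^2)$, with $S_2$ formed around $r$. Up to a negligible term $\Lambda_2=\Var Y$, which is at most $CT$ by mixing. The inequality $|\Xi(\omega)|\ge1-\omega^2\Var(Y)/2$ and Lemma~\ref{lem:aper} at $\omega=h$ give $\Lambda_2\ge cT$. Solving the linear differential equation, and using $\Lambda_2\ge0$ to bound the error, we get
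\begin{equation}\label{eq:cf}
\Xi(\omega)=\exp\big(-\Lambda_2\omega^2/2-\ii\Lambda_3\omega^3/6\big)+\tO(h^2),\qquad|\omega|\le Lh .
\end{equation}

Define
\begin{align*}
\sigma^2&=h^2\sum_{r,s\in A,\ |s-r|\le2m}\E[\psi_\tau(e_r)\psi_\tau(e_s)],\\
\lambda_t&=-\sum_{s\in A,\ 0<|s-t|\le2m}\frac{\partial}{\partial a}\E[X_tI(e_t\le a)\psi_\tau(e_s)]\Big|_{a=0}.
\end{align*}
Each summand of $\Lambda_2$ and $\Lambda_3$ consists of $\tO(1)$ moments that involve at most three dates. By \ref{C1}, these moments are smooth in $v$. For $\xi=\xi_v$ and $r=t$, the coefficients in \eqref{eq:local} are difference quotients of such moments in the threshold for date $t$. Since $S_2$ excludes that date, \ref{C1} applies to them as well, and they differ from the corresponding derivatives by $\tO(T^{-3})$. Taylor's formula gives
\begin{align*}
h^2\Lambda_2(v)&=\sigma^2+k_1hx+\tO(h^2), & h^3\Lambda_3(v)&=k_2h+\tO(h^2),\\
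\E\xi_v&=h\ddot G(0)x+k_3h^2x^2+\tO(h^3), & \Cov(\xi_v,S_2)&=\lambda_t+k_4hx+\tO(h^2),
\end{align*}
and $\Cov(\xi_v,S_2^2)=k_5+\tO(h)$. Here $c\le\sigma^2\le C$, and $\lambda_t,k_1,\dots,k_5$ are real numbers of size $\tO(1)$ that do not depend on $x$.

The standardized count satisfies
\[
U:=h\big(Q(v)-\tau|A|+\tfrac12\big)=hY+f_0x+h\big(\tfrac12\ddot F(0)x^2+\tfrac12-\tau\big)+\tO(h^2),
\]
where the remainder is nonrandom. Put $\omega=h\vartheta$ with $|\vartheta|\le L$. By \eqref{eq:cf}, $\E e^{\ii\vartheta U}$ equals, up to $\tO(h^2)$,
\[
e^{\ii\vartheta f_0x-\sigma^2\vartheta^2/2}\Big\{1+h\Big[\ii\vartheta\big(\tfrac12\ddot F(0)x^2+\tfrac12-\tau\big)-\tfrac12k_1x\vartheta^2-\tfrac16\ii k_2\vartheta^3\Big]\Big\}.
\]
The factor in braces in \eqref{eq:local} equals
\[
h\big(\ddot G(0)x+\ii\vartheta\lambda_t\big)+h^2\big(k_3x^2+\ii k_4x\vartheta-\tfrac12k_5\vartheta^2\big)+\tO(h^3).
\]
In these two displays, the coefficients of $h$ are odd in $(x,\vartheta)$ and the coefficient of $h^2$ is even. Multiplying them gives
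\begin{equation}\label{eq:joint}
\E[\xi_ve^{\ii\vartheta U}]=e^{\ii\vartheta f_0x-\sigma^2\vartheta^2/2}\big\{h(\ddot G(0)x+\ii\vartheta\lambda_t)+h^2P(x,\ii\vartheta)\big\}+\tO(h^3),
\end{equation}
where $P$ is a polynomial with coefficients $\tO(1)$ whose monomials have total degree two or four.

\emph{Step 4: inversion.} The variable $U$ takes values in a lattice of span $h$. At a lattice point $y$,
\[
\E[\xi_vI(U=y)]=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{-\ii\vartheta y}\E[\xi_ve^{\ii\vartheta U}]\ud\vartheta .
\]
The range $|\vartheta|>L$ is negligible by Lemma~\ref{lem:aper}. Let $\phi_\sigma$ be the $\calN(0,\sigma^2)$ density. By \eqref{eq:joint}, uniformly in $y$,
\begin{equation}\label{eq:llt}
\E[\xi_vI(U=y)]=h^2p_1(x,y)+h^3p_2(x,y)+\tO(h^4),
\end{equation}
where
\[
p_1=\ddot G(0)x\,\phi_\sigma(y-f_0x)-\lambda_t\dot\phi_\sigma(y-f_0x),\qquad p_2=P(x,-\partial_y)\phi_\sigma(y-f_0x).
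\]
Because $P$ is even, $p_2(-x,-y)=p_2(x,y)$.

\emph{Step 5: summation.} We have $g(v)=I(x\le0)-H(1/2-U/h)$, and $H(1/2-y/h)$ is the fraction of $[y-h/2,y+h/2]$ that lies below zero. The event $|U|>L^3$ is negligible by Lemma~\ref{lem:bernstein}, so we sum \eqref{eq:llt} over $\tO(1/h)$ lattice points.

Compare $h\sum_y\{I(x\le0)-H(1/2-y/h)\}p_j(x,y)$ with the corresponding integral. The midpoint rule has error $\tO(h^3)$ on each lattice interval, except for the one containing zero, where the error is $\tO(h^2)$. The total error is $\tO(h^2)$. Consequently
\[
\E[\xi_vg(v)]=\int_{\mathbb R}\{I(x\le0)-I(y\le0)\}\{hp_1(x,y)+h^2p_2(x,y)\}\ud y+\tO(h^3).
\]

Insert this in \eqref{eq:Jint}. The function $I(x\le0)-I(y\le0)$ is odd almost everywhere, and the domain is symmetric. The term in $p_2$, which would be of order $T^{-3/2}$, therefore integrates to zero. For $p_1$, the integral over $y$ is
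\[
-\ddot G(0)|x|\,\Phi(-f_0|x|/\sigma)+\lambda_t\phi_\sigma(f_0x).
\]
Since $\int_0^\infty x\Phi(-x)\ud x=1/4$, we obtain
\[
J_t=\frac1{|A|}\Big\{-\frac{\ddot G(0)\sigma^2}{2f_0^2}+\frac{\lambda_t}{f_0}\Big\}+\tO(T^{-2}).
\]
By \ref{C1}, the term in braces differs from its value at $\bdel=\bm0$ by $\tO(\|\bdel\|)$. At $\bdel=\bm0$, the average over $t\in A$ of the leading term is the chosen coordinate of $|A|^{-2}\sum_{s,t\in A,\,|s-t|\le2m}\bm d_i(s-t)$. Larger lags are negligible by \eqref{eq:decay}. The lemma follows from \eqref{eq:Jt} and $\|\bdel\|/T\le\|\bdel\|^2+T^{-2}$.
\end{proof}

\begin{lem}[Linear terms]\label{lem:clt}
Assume \ref{A1}--\ref{A4}, \ref{B1}--\ref{B2} and $\nu\le T^5$. Then $\sqrt T\,\bV^{-1/2}\bar\bzeta$ converges in law to $\calN(\bm0,\bm I_p)$. The conditional law of $\sqrt T\,\bV^{-1/2}(\bar\bzeta_{A^*}-\bar\bzeta)$ given $\bm S$ converges weakly to the same limit, in probability.
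\end{lem}

\begin{proof}
The two vectors are $T^{-1/2}\sum_t\bV^{-1/2}\bzeta_t$ and $T^{-1/2}\sum_t(\pi_t^*-1)\bV^{-1/2}\bzeta_t$.

Since $N$ is unrestricted, we first reduce the number of units by Maurey's sampling argument \citep{P81}. Draw $T^7$ units uniformly with replacement, and let $\bzeta_t^\dagger$ be their average score. Averaged over the draw, $\E\|\bzeta_t-\bzeta_t^\dagger\|^4\le CT^{-14}$. Fix one draw that satisfies this bound. By stationarity it does so for all $t$.

Put $\bm Z_t=\bV^{-1/2}\bzeta_t^\dagger$. Replacing $\bV^{-1/2}\bzeta_t$ by $\bm Z_t$ changes both vectors by $O(T^{-1/2})$ in the fourth-moment norm $\|\cdot\|_4$. The process $\bm Z_t$ is stationary and centered, with $\|\bm Z_t\|_4\le C$ and $\|\bm Z_t\|\le CT^{5/2}$. Its mixing coefficients are at most $MT^7\varrho^k$, so decoupling at distance $m$ still has negligible cost.

For any $k\ge1$ dates and any fixed signs,
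\begin{equation}\label{eq:mom}
\Big\|\sum\pm\bm Z_t\Big\|_4\le C\sqrt{km}.
\end{equation}
Indeed, a residue class modulo $m$ that contains $k_j$ of the dates contributes at most $C\sqrt{k_j}$ after decoupling, and $\sum_j\sqrt{k_j}\le\sqrt{km}$.

Delete the last $m$ dates of each half cell. By \eqref{eq:mom}, both vectors change by $O(m/\sqrt l)=o(1)$ in $\|\cdot\|_4$. Let $\bm Y_1,\dots,\bm Y_{2b}$ be the sums of $\bm Z_t$ over the shortened half cells. By decoupling and stationarity we may treat them as i.i.d. The first vector had identity covariance, so $(2b/T)\Var\bm Y_1\to\bm I_p$. Also, by \eqref{eq:mom},
\[
bT^{-2}\,\E\|\bm Y_1\|^4\le Cm^2/b\to0 .
\]
Lyapunov's theorem gives the first claim.

The second vector is now $T^{-1/2}\sum_jw_j\bm U_j$, with $\bm U_j=\bm Y_{2j-1}-\bm Y_{2j}$. The same fourth-moment bound gives $T^{-1}\sum_j\bm U_j\bm U_j'\to\bm I_p$ and $T^{-2}\sum_j\|\bm U_j\|^4\to0$ in probability. Lyapunov's theorem, applied conditionally on the data, gives the second claim.
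\end{proof}

\end{document}
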